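# Model Averaging Is Universal and Stochastic Model Selection Is Not

Claude

*Autonomous unpublished manuscript*

**Abstract**

A posterior on classifiers can be used by taking its weighted vote (model averaging) or by drawing one classifier from it (stochastic model selection). McAllester asked whether averaging admits better guarantees. This paper compares the two methods on noise-free problems, allowing each its best prior. We show that averaging is universal. If classifiers may use one extra label that is never correct, then for every learning rule there is a single data-independent prior whose Bayes vote makes at most twice as many leave-one-out errors, plus one. In particular, every problem of VC dimension $d$ on a countable domain is learned with expected error at most $(2d+1)/(m+1)$. We then give a problem of VC dimension one on which stochastic selection has worst-case error at least $1/4$, for every prior, temperature and sample size. Averaging learns this problem even without the extra label, and its best rate is then $\Theta((\ln m)/m)$.

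**Keywords:** PAC-Bayesian Learning, Model Averaging, Gibbs Distribution, Partial Concept Classes, Ramsey Theory.

## 1 Introduction

A PAC-Bayesian learner stores its beliefs about a domain in a prior, and is judged by guarantees that do not assume those beliefs to be true. The basic guarantee is due to McAllester [15]. For any prior $P$, with probability at least $1-\delta$ over a sample $S$ of size $m$, every posterior $Q$ satisfies

$$l(Q)\le \hat l(Q,S)+\sqrt{\frac{D(Q\|P)+\ln\frac1\delta+\ln m+2}{2m-1}}. \tag{1}$$

Here $l(Q)$ and $\hat l(Q,S)$ are the true and empirical error rates of a classifier drawn from $Q$. For a finite class, the right side is minimized by a Gibbs distribution.

Three uses of a prior are distinguished in [15]. Model selection returns one classifier that balances prior probability against training error. Stochastic model selection draws a classifier from a posterior. Model averaging lets all classifiers vote with their posterior weights. That paper ends by asking whether the third method has better guarantees than the second.

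For a particular prior, a vote can easily be more accurate than its typical voter. This says little about the two methods, because a vote is itself a classifier. One can put a new prior on votes and then select among them. So it is conceivable that every success of averaging could be reproduced by selection with a better prior. To compare the methods we let each use the best prior for the problem, over arbitrary classifiers.

This paper shows that the difference is then one between learning and failing to learn. The knowledge embodied in any learning rule can be transferred to a prior and recovered by averaging, with the loss of a factor of two. There is also a simple problem for which no prior allows selection, stochastic or deterministic, to learn at all.

The results are stated in section 2 and compared with earlier work in section 3. Sections 4 through 6 contain the proofs.

## 2 Summary of the Main Results

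The instances are $X=\{1,2,\ldots\}$. The label set $Y$ is a finite or infinite set of nonnegative integers containing 0 and 1. We add a label $\star\notin Y$ that never occurs in data. A *concept* is a function $c:X\to Y\cup\{\star\}$. It is *binary* if it takes only the values 0 and 1. A *prior* is a probability measure on concepts.

An *example* is a pair $(x,y)\in X\times Y$, and a *labeled set* is a finite set of examples with distinct instances. We write $T+z$ and $T-z$ for adding and deleting an example. All distributions $D$ on examples are noise-free, meaning that no instance has two labels in the support. We identify a sample with the labeled set of its distinct examples. The error rate of $c$ under $D$ is $l(c)$, and $l(Q)=E_{c\sim Q}\,l(c)$.

Let $P(T)$ be the prior probability that a concept agrees with the labeled set $T$. The Bayes posterior is $P$ conditioned on this event, and its vote is

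$$V_P(T,x)=\arg\max_{y\in Y\cup\{\star\}}P\{c:\ c\text{ agrees with }T,\ c(x)=y\}.$$

The label $\star$ competes like any other label, and a tie counts as an error. We write $l(V_P,S)$ for the error rate of $V_P(S,\cdot)$.

A *rule* $A$ is any map, possibly randomized, from a labeled set and an instance to a label. Its leave-one-out count on a labeled set $Z$ is

$$e_A(Z)=\sum_{(x,y)\in Z}\Pr\big[A(Z-(x,y),x)\ne y\big].$$

If $P(T)>0$ for all labeled sets $T$, then $V_P$ is correct on its training examples. By symmetry we then have the following, where $Z$ is the set formed by $m+1$ independent draws.

$$E_{S\sim D^m}\,l(V_P,S)\le \frac{E\,e_{V_P}(Z)}{m+1} \tag{2}$$

Our first main result is the following.

**Theorem 1** *For every rule $A$ there is a prior $P$ such that every labeled set $Z$ satisfies $P(Z)>0$ and*

$$e_{V_P}(Z)\le 2e_A(Z)+1.$$

The prior does not depend on the distribution, the sample size or the unlabeled data. The factor two cannot be lowered. Random guessing between 0 and 1 has count $n/2$ on every binary labeling of $n$ instances, while $V_P$ has count $n$ on the least probable such labeling.

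A *problem* is a family of labeled sets, called *valid*, that is closed under subsets. A distribution is *legal* if all finite subsets of its support are valid. This covers ordinary concept classes and also partial concept classes [2], which express assumptions such as a margin. For $Y=\{0,1\}$, the VC dimension is the largest size of a set of instances all of whose labelings are valid. If it is $d$, the one-inclusion rule of [11] has $e_A(Z)\le d$ for every valid $Z$ (see also [2]). Theorem 1 and (2) give the following.

**Corollary 1** *For every problem of VC dimension $d$ there is a prior $P$ such that, for all $m$ and all legal $D$,*

$$E_{S\sim D^m}\,l(V_P,S)\le\frac{2d+1}{m+1}.$$

The order $d/m$ is optimal [11]. Markov's inequality turns this bound, and the one in theorem 3 below, into a PAC guarantee. Theorem 1 applies equally to the multiclass one-inclusion rules of [7].

We now turn to selection. Call a posterior $Q$ *loss-based* for $P$ and $S$ if it has a density $dQ/dP$ that depends on a concept only through the set of examples of $S$ that the concept misclassifies. The density may depend on $S$ in any way. This includes the Bayes posterior, the Gibbs posterior at any data-dependent temperature, and the restrictions of $P$ to an interval of training errors used in [15].

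It also includes every minimizer of (1). Replacing $dQ/dP$ by its conditional expectation given the misclassified set preserves $\hat l(Q,S)$, and it strictly lowers a finite $D(Q\|P)$ unless $Q$ was already loss-based.

Let $G$ be a graph on $X$. In the *core-periphery problem* on $G$, a binary labeled set is valid if its positive instances are pairwise adjacent and its negative instances are pairwise nonadjacent. No edge can be labeled $(0,0)$ and no non-edge can be labeled $(1,1)$, so the VC dimension is one. By corollary 1, averaging achieves error $3/(m+1)$.

Call $G$ *universal* if every finite graph is an induced subgraph of it. An example is the Rado graph, in which $i<j$ are adjacent when bit $i$ of $j$ is 1. Our second main result is the following.

**Theorem 2** *Consider the core-periphery problem on a universal graph. For every $m$, every $\epsilon>0$ and every prior $P$ there is a legal $D$ such that, for every sample $S$ of size $m$ from its support and every loss-based posterior $Q$,*

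$$l(Q)\ge\frac14-\epsilon.$$

This bounds the true error, so no improvement of (1) can avoid it. The prior may depend on $m$, may use $\star$, and may be supported on votes of other concepts.

Deterministic selection fails as well. Suppose a method fixes a list $c_1,c_2,\ldots$ and always returns a concept that is first in the list among those with the same training errors. Maximum a posteriori and minimum description length selection, with fixed tie-breaking, have this form. Under the prior $P(c_i)\propto\epsilon^i$, conditioning on those training errors gives the returned concept weight at least $1-\epsilon$. By theorem 2, for some legal $D$ its error is always at least $1/4-2\epsilon$.

The separation does not depend on the extra label.

**Theorem 3** *For the core-periphery problem on any graph there is a prior $P$ on binary concepts such that, for all $m\ge4$ and all legal $D$,*

$$E_{S\sim D^m}\,l(V_P,S)\le\frac{3\ln m+5}{m-3}.$$

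Finally, this rate is optimal for binary concepts. In particular, the extra label cannot be removed from theorem 1.

**Theorem 4** *Consider the core-periphery problem on a universal graph. For all sufficiently large $m$ and every prior $P$ on binary concepts there is a legal $D$ with*

$$E_{S\sim D^m}\,l(V_P,S)\ge\frac{\ln m}{11m}.$$

Breaking ties with a fair coin would at most halve this lower bound.

## 3 Related Work

There are many guarantees for weighted votes. They include the factor-two and margin bounds of Langford and Shawe-Taylor [12], the bounds for exponentially weighted averages of Freund, Mansour and Schapire [8], second-moment bounds [9], and recent disintegrated bounds [5]. These bound the error of a vote relative to a given prior. They do not show that averaging learns anything that selection with another prior cannot.

The result closest to theorem 1 is that of Asilis, Devic, Dughmi, Sharan and Teng [4]. They express optimal multiclass learners as regularized and as Bayesian learners, but their regularizer and prior are computed from the unlabeled sample and the test instance. Theorem 1 uses one prior, fixed before any data are seen. By theorem 2, this dependence on the data cannot be removed for learners that sample from the posterior. Our lemma 1 is a set-by-set form of the peeling argument of Daniely and Shalev-Shwartz [7], also used in [4]. The new step is to realize all the resulting orderings as marginals of a single measure. For sequential prediction under cumulative log loss, a different setting, Ryabko [17] shows that some Bayesian mixture is always nearly minimax.

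The result closest to theorem 2 is that of Livni and Moran [14], who show that PAC-Bayesian bounds cannot establish the learnability of thresholds. That is a limitation of the bounds, since sampling from the Bayes posterior of a prior that charges every threshold does learn. Theorem 2 is a limitation of the algorithms. Our use of Ramsey theory to make a learner homogeneous follows [3, 14].

Alon, Hanneke, Holzman and Moran [2] give a partial concept class of VC dimension one such that, over any class of total concepts, *some* empirical risk minimizer fails. Theorem 2 shows that no prior preference among the minimizers need help. They also ask for general principles that complement empirical risk minimization, and corollary 1 supplies one. Their class, like ours, comes from the clique versus independent set problem of Yannakakis [18]. The name core-periphery is from network analysis [6].

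Grünwald and Langford [10] and Zhu, Ohannessian and Srebro [19] study Bayesian overfitting under label noise, where the examples use particular priors and the behavior depends on the temperature. Theorem 2 needs no noise and covers all priors and temperatures.

The function in lemma 7 adapts the gambling martingales used for waiting times of patterns [13].

## 4 Proof of Theorem 1

The *height* of an example $(x,y)$ is $\max(x,y)$, and the height of a labeled set is the largest height of its examples. Fix $N\ge1$ and let $X_N=\{1,\ldots,N\}$ and $Y_N=Y\cap\{0,\ldots,N\}$. In lemmas 1 and 2 all labeled sets have height at most $N$.

**Lemma 1** *There is a function $f$ on labeled sets, with $|Z|<f(Z)<|Z|+1$, such that the following holds for every $Z$. For all but at most $2e_A(Z)$ instances $x$ of $Z$, every change of the label of $x$ strictly decreases $f$.*

**Proof:** Fix $U\subseteq X_N$ and a nonempty collection $\mathcal V$ of labelings of $U$. For $Z\in\mathcal V$, let $\deg(Z)$ be the number of $x\in U$ such that another member of $\mathcal V$ differs from $Z$ only at $x$.

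For each $x$, group together the members of $\mathcal V$ that agree outside $x$. A group of size $r\ge2$ contributes $r$ to $\sum_{\mathcal V}\deg(Z)$. When $x$ is left out, $A$ receives the same input for every member of the group. So the group contributes at least $r-1\ge r/2$ to $\sum_{\mathcal V}e_A(Z)$. Hence some $Z\in\mathcal V$ has $\deg(Z)\le2e_A(Z)$.

Start with all labelings of $U$ and repeatedly remove such a $Z$. Assign values in $(|U|,|U|+1)$ that increase strictly in the order of removal. If $x$ was not counted in $\deg(Z)$ when $Z$ was removed, then all relabelings of $Z$ at $x$ were removed earlier and have smaller values. □

**Lemma 2** *Let $k=|Y_N|+1$. For every real function $f$ on labeled sets there are $\kappa>0$ and a distribution $P_N$ of full support on functions $X_N\to Y_N\cup\{\star\}$ such that, for all $Z$,*

$$k^{|Z|}P_N(Z)=1+\kappa\,\big(f(Z)-f(\emptyset)\big). \tag{3}$$

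**Proof:** By induction on $|Z|$, define numbers $b_T$ so that $f(Z)-f(\emptyset)=\sum_{\emptyset\ne T\subseteq Z}b_T$. For nonempty $T$ let

$$g_T(c)=\prod_{(x,y)\in T}\big(\mathbf 1[c(x)=y]-\mathbf 1[c(x)=\star]\big).$$

Under the uniform distribution the factors are independent and have mean zero. So $1+\kappa\sum_Tb_Tg_T$ is a positive probability density for small $\kappa$. This defines $P_N$.

Now condition the uniform distribution on agreement with $Z$. If $T\subseteq Z$, then $g_T=1$. If $T$ and $Z$ label some instance differently, then $g_T=0$. In the remaining case $T$ has an instance outside $Z$, and $g_T$ has conditional mean zero. This gives (3). □

The next lemma combines a sequence of finite priors into one.

**Lemma 3** *Given a sequence of finitely supported priors $P_N$, there is a mixture $P=\sum_Nw_NP_N$ with positive weights that has the following property. If $N$ is the least index with $P_N(T)>0$, and $y$ is the unique winner of the vote of $P_N$ on $(T,x)$, then $y$ is the unique winner of the vote of $P$.*

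**Proof:** The measure $P_N$ takes finitely many values. Let $\gamma_N\le1$ be the smallest positive difference between two of them. Choose normalized weights with $w_{N+1}=w_N\gamma_N/3$. Components before $N$ contribute nothing to the vote. Component $N$ gives $y$ a lead of at least $w_N\gamma_N$ over every other label. The later components have total weight at most $w_N\gamma_N/2$. □

To prove theorem 1, apply lemma 2 to the function of lemma 1 for each $N$. Extend the concepts by $\star$ outside $X_N$, and combine the priors by lemma 3. We have $P_N(T)>0$ exactly when $T$ has height at most $N$. In particular $P(T)>0$ for all $T$.

Let $Z$ have height $N$. For all but at most one example $z=(x,y)$ of $Z$, the set $T=Z-z$ also has height $N$. For such $z$ it suffices to show that $y$ wins the vote of $P_N$.

Multiply the weights of the $k$ labels in this vote by $k^{|Z|}$. By (3), a label $y'\in Y_N$ receives the score

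$$1+\kappa\big(f(T+(x,y'))-f(\emptyset)\big).$$

The average of all $k$ scores, including that of $\star$, is $1+\kappa(f(T)-f(\emptyset))$. Since $f$ increases with the size of the set, every label in $Y_N$ scores above this average. So $\star$ scores below it and loses. By lemma 1, the label $y$ beats the rest of $Y_N$ for all but $2e_A(Z)$ choices of $z$. This proves theorem 1.

## 5 Proof of Theorem 2

We may assume $\epsilon<1/4$. An *ordered graph* is a finite graph with a linear order on its vertices. A *copy* of one ordered graph in another is an embedding that preserves order, adjacency and nonadjacency. We use the following theorem [1, 16], applied once for each graph in the list.

**Lemma 4 (Nešetřil–Rödl, Abramson–Harrington)** *Given ordered graphs $K_1,\ldots,K_j$ and $B$ and a number of colors, there is an ordered graph $\Gamma$ with the following property. However the copies of each $K_i$ in $\Gamma$ are colored, there is a copy of $B$ in which, for each $i$, all copies of $K_i$ have the same color.*

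We also need graphs in which a given ordered graph is hard to avoid.

**Lemma 5** *For every ordered graph $M$ with $k\ge2$ vertices there is an ordered graph $F$ such that every set containing at least an $\epsilon/4$ fraction of the vertices of $F$ contains a copy of $M$.*

**Proof:** Take a uniformly random graph on $r$ ordered vertices, with $r$ large. In a set of $s\ge\epsilon r/4$ vertices, a greedy choice gives at least $s(s-1)/k^4$ subsets of size $k$, no two of which share a pair of vertices. Each is a copy of $M$ with probability $2^{-\binom k2}$, independently of the others. A union bound over sets gives failure probability at most $2^re^{-\Omega(r^2)}<1$. □

The hard distribution will be uniform on a copy of the following labeled ordered graph $K$. Let $L=\lceil(m+1)/\epsilon\rceil$. The graph has blocks $J_1,\ldots,J_L$. Each block consists of a left pair and a right pair, and each pair has one vertex of each label. The order is

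$$\text{left}_1<\cdots<\text{left}_L<\text{right}_L<\cdots<\text{right}_1,$$

with label 0 first within each pair. A positive vertex is adjacent to all vertices of later blocks, and a negative vertex to none of them. Within a block only the two positive vertices are adjacent. This labeling is valid.

Fix $t<L$. Let $O=J_1\cup\cdots\cup J_{t-1}$ be the outer part, let $M=J_{t+1}\cup\cdots\cup J_L$ be the inner part, and let $k=|M|$. We define an ordered graph $B_t$ in which $M$ can be placed in either of two clusters, with the other cluster supplying test instances.

Take $F$ from lemma 5 and let $r$ be its number of vertices. Put

$$\xi=2^{-k}\epsilon/4,\qquad \rho=\tfrac12(\xi/r)^k.$$

Choose $n$ so large that

$$2^{k-n}\le\rho\qquad\text{and}\qquad 2^{k+1-n/2}<\rho\epsilon/2. \tag{4}$$

A *cluster* is obtained from $F$ by replacing each vertex with a *class*, which is an independent set of consecutive vertices indexed by $\mathbb F_2^n\times\mathbb F_2$. Order and adjacency between classes are inherited from $F$. The graph $B_t$ consists, in order, of the left vertices of $O$, cluster 1, cluster 2, and the right vertices of $O$. Its remaining edges are as follows.

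- The edges within $O$ are those of $K$.
- A positive vertex of $O$ is adjacent to all cluster vertices, and a negative one to none.
- A vertex of cluster 1 with index $(v,a)$ is adjacent to a vertex of cluster 2 with index $(w,b)$ when $\langle v,w\rangle+a+b=1$.

Let $B$ be the disjoint union of $K,B_1,\ldots,B_{L-1}$, placed one after another.

Now consider any ordered graph induced in $G$. Its order need not be the order of the integers. For a copy $\sigma$ of $O\cup M$ and a set $p\subseteq O\cup M$, let $\mathcal E_{\sigma,p}$ be the event that a concept misclassifies exactly the vertices of the copy corresponding to $p$. Here the labels are those of $K$. For $u\in J_t$ and a copy of $O\cup M\cup\{u\}$ extending $\sigma$, define

$$\alpha_{u,p}=P\big(c\text{ gives the image of }u\text{ the label of }u\ \big|\ \mathcal E_{\sigma,p}\big).$$

Color this copy by recording, for every $p$, either $\lfloor\alpha_{u,p}/\epsilon\rfloor$ or the fact that $P(\mathcal E_{\sigma,p})=0$.

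The number of colors depends only on $L$ and $\epsilon$. Apply lemma 4 to the graphs $O\cup M\cup\{u\}$, for all $t<L$ and $u\in J_t$, and embed the resulting $\Gamma$ in $G$. We obtain a copy of $B$ in $G$ within which each $\alpha_{u,p}$ is either always undefined or varies by less than $\epsilon$. We work in this copy from now on.

**Lemma 6** *In the copy of $K$, condition $P$ on any set $p$ of errors outside $J_t$ that has positive probability. Then the expected number of errors on $J_t$ is at least $1-3\epsilon$.*

**Proof:** We drop $p$ from the notation. Suppose the claim fails. Then the two values $\alpha_u$ of the left pair sum to more than $1+3\epsilon$, and so do those of the right pair. By homogeneity, each of these sums is defined and exceeds $1+\epsilon$ when its terms are evaluated on any copies within $B_t$.

For $h\in\{1,2\}$, draw a random copy $\sigma$ of $O\cup M$ in $B_t$ as follows. Keep $O$ fixed and choose a copy of $M$ in $F$ uniformly. Then choose a vertex uniformly and independently from each of the corresponding $k$ classes of cluster $h$. Call $\sigma$ *generic* if the $k$ chosen vectors in $\mathbb F_2^n$ are linearly independent. This fails with probability at most $2^{k-n}$. Define

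$$W_h=E_\sigma\big[\mathbf 1[\sigma\text{ generic}]\,P(\mathcal E_\sigma)\big].$$

We treat the case $W_1\ge W_2$, using the right pair of $J_t$. The other case is the same with the clusters exchanged and the left pair in place of the right.

Let $\sigma$ lie in cluster 1 and let $C$ be a class of cluster 2. Let $C^1$ be the set of vertices of $C$ adjacent to all of $\sigma(M)$, and let $C^0$ be the set adjacent to none. If $\sigma$ is generic, each of these sets is exactly a $2^{-k}$ fraction of $C$. Every vertex of $C^y$ extends $\sigma$ to a copy of $O\cup M\cup\{u\}$, where $u$ is the right vertex of $J_t$ with label $y$. In particular $P(\mathcal E_\sigma)>0$ for generic $\sigma$, so $W_1>0$.

For a concept $c$, let $q_y(C')$ be the fraction of a set $C'$ on which $c$ equals $y$. For generic $\sigma$ define

$$\Delta(c,\sigma)=\frac1r\sum_C\big(q_0(C^0)+q_1(C^1)-1\big),$$

where $C$ ranges over the classes of cluster 2. The lower bound on the sum of the values $\alpha_u$ gives

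$$E_\sigma\Big[\mathbf 1[\sigma\text{ generic}]\int_{\mathcal E_\sigma}\Delta(c,\sigma)\,dP(c)\Big]\ge\epsilon W_1. \tag{5}$$

We will contradict (5). Call a class $C$ *mixed* for $c$ if $q_0(C)\ge\xi$ and $q_1(C)\ge\xi$. Call $c$ *rich* if at least an $\epsilon/4$ fraction of the classes of cluster 2 are mixed for it.

The term of an unmixed class in $\Delta$ is at most $2^k\xi=\epsilon/4$, and every term is at most 1. So a concept that is not rich has $\Delta\le\epsilon/2$. Such concepts contribute at most $\epsilon W_1/2$ to (5).

Let $R$ be the set of rich concepts whose errors on $O$ are those prescribed by $p$. For $c\in R$, the mixed classes contain a copy of $M$, by the choice of $F$. In a mixed class, whether $p$ calls for an error or a correct label, at least a $\xi$ fraction of the vertices comply. Hence a random copy $\sigma'$ in cluster 2 is generic and has $c\in\mathcal E_{\sigma'}$ with probability at least $r^{-k}\xi^k-2^{k-n}\ge\rho$. Integrating over $R$ gives

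$$\rho P(R)\le W_2\le W_1. \tag{6}$$

It remains to show that a fixed concept has almost no advantage on a random $\sigma$ in cluster 1. Fix $c$, $C$ and $y\in\{0,1\}$, and let

$$H_y=\frac{2^k}{|C|}\sum_{x\in C}\mathbf 1[c(x)=y]\,\mathbf 1[x\in C^y].$$

For generic $\sigma$ this equals $q_y(C^y)$. Without conditioning on genericity, each event $x\in C^y$ has probability $2^{-k}$. Two such events are independent when the two vertices have different vectors $w$. So $H_y$ has mean $q_y(C)$ and variance at most $4^k2^{-n}$. Since $q_0(C)+q_1(C)\le1$, it follows that

$$E_\sigma\big[\mathbf 1[\sigma\text{ generic}]\max(\Delta(c,\sigma),0)\big]\le2^{k+1-n/2}.$$

By (6) and (4), rich concepts contribute at most $2^{k+1-n/2}W_1/\rho<\epsilon W_1/2$ to (5). The two contributions together are less than $\epsilon W_1$, a contradiction. □

To prove theorem 2, let $D$ be uniform on the labeled copy of $K$. A sample $S$ of size $m$ misses at least $L-1-m$ of the blocks $J_t$ with $t<L$. For each such block, the density of a loss-based $Q$ is a function of the errors outside $J_t$. So $Q$ is a mixture of the conditional distributions in lemma 6. Therefore

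$$l(Q)\ge\frac{(L-1-m)(1-3\epsilon)}{4L}\ge\frac{(1-\epsilon)(1-3\epsilon)}4\ge\frac14-\epsilon.$$

## 6 Proof of Theorems 3 and 4

In this section all concepts are binary. Lemma 2 is no longer available, because every binary prior satisfies $P(T)=P(T+(x,0))+P(T+(x,1))$. We will find a function that respects this constraint and still increases when a typical example is added.

Call an example *free* in a valid set $Z$ if, among the other examples of $Z$, it is adjacent to exactly the positive ones. Equivalently, $Z$ remains valid when its label is changed. A free example remains free when other examples are deleted.

A *chain* in $Z$ is a sequence $u_1,\ldots,u_a$ of examples with alternating labels such that each $u_i$ is free in $Z-\{u_1,\ldots,u_{i-1}\}$. Let $a(Z)$ be the length of a longest chain, which is zero if no example is free. We use two facts.

(i) All free examples of $Z$ have the same label. A free positive example and a free negative one would have to be both nonadjacent and adjacent.

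(ii) If $u,v$ is a chain in $Z$, then $u$ is the only free example of $Z$. Any other would have the label of $u$ and would be free in $Z-u$ together with $v$, contrary to (i).

**Lemma 7** *Let $f(Z)=|Z|-2^{a(Z)}$. If $T+(x,0)$ and $T+(x,1)$ are both valid, then*

$$f(T+(x,0))+f(T+(x,1))=2f(T). \tag{7}$$

**Proof:** The new example is free in both extensions. If $T$ has no free example, then the new one is the only free example and no chain continues past it. So both extensions have $a=1$, and both sides of (7) equal $2|T|-2$.

Otherwise let $y$ be the label of the free examples of $T$. They remain free in $T+(x,y)$. This set therefore has at least two free examples, so it has $a=1$ by (ii). In $T+(x,1-y)$, the new example can be followed by any chain of $T$, and by (ii) every chain starts with it. So this set has $a=a(T)+1$. The left side of (7) is $2|T|+2-2-2^{a(T)+1}=2f(T)$. □

**Lemma 8** *For each $N$ there are $\kappa>0$ and a distribution $P_N$ of full support on $\{0,1\}^{X_N}$ such that $2^{|Z|}P_N(Z)=1+\kappa(f(Z)-f(\emptyset))$ for every valid $Z$ with instances in $X_N$.*

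**Proof:** We first show that the valid labelings of a set $U$ are connected by single label changes. Take two of them. The instances that change from 1 to 0 form both a clique and an independent set, so there is at most one. The same holds for changes from 0 to 1. If there is one of each, a valid intermediate labeling gives both instances the label 1 if they are adjacent, and the label 0 if not.

Let $\chi_U$ be the product of $(-1)^{\text{label}}$ over the instances of $U$. We construct coefficients $b_U$ such that every valid labeling $Z$ of every $U\subseteq X_N$ satisfies

$$f(Z)=\sum_{U'\subseteq U}b_{U'}\chi_{U'}(Z).$$

Suppose this has been done for the proper subsets of $U$, and let

$$g(Z)=f(Z)-\sum_{U'\subsetneq U}b_{U'}\chi_{U'}(Z).$$

Let $Z$ and $Z'$ be valid labelings of $U$ that differ only at $x$, with common part $T$. In $g(Z)+g(Z')$ the terms with $x\in U'$ cancel. By (7) and the induction hypothesis, what remains is $2f(T)-2f(T)=0$. So $g\chi_U$ has the same value at $Z$ and $Z'$. By connectivity it is constant on the valid labelings of $U$. Let $b_U$ be that constant, or zero if $U$ has no valid labeling.

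Now let $P_N$ have density $1+\kappa\sum_{U\ne\emptyset}b_U\chi_U$ with respect to the uniform distribution, for a small $\kappa>0$. Under the uniform distribution conditioned on agreement with $Z$, each character involving an instance outside $Z$ has mean zero. This gives the claim. □

We now prove theorem 3. Extend the concepts of $P_N$ by 0 outside $X_N$, let $P_0$ be concentrated on the zero concept, and combine these priors by lemma 3. The least $N$ with $P_N(S)>0$ is the largest positive instance of $S$, or 0 if there is none.

Draw $S$ and a test example $z=(x,y)$, and suppose the vote errs on $z$. Then $z\notin S$. Let $N$ be the largest positive instance of $S+z$, or 0 if there is none. Let $Z$ be the part of $S+z$ with instances in $X_N$.

Suppose $z\ne(N,1)$. Then $N$ is also the least index with $P_N(S)>0$. If $x>N$, then $y=0$ and the vote is correct, so we must have $x<N$. By lemmas 8 and 3, the vote is correct whenever $f(Z)>f(Z-z)$. So an error implies

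$$a(Z)>a(Z-z).$$

A chain of $Z$ that avoids $z$ is also a chain of $Z-z$. Hence $z$ lies in every longest chain of $Z$.

Fix a longest chain $u_1,\ldots,u_a$ as a function of $Z$. The examples $(N,1)$, $u_1$, $u_{a-1}$ and $u_a$, where defined, are determined by the set $S+z$. By symmetry, the probability that $z$ is one of them and does not occur in $S$ is at most $4/(m+1)$.

In the remaining case $z=u_j$ with $2\le j\le a-2$. Put $u=u_{j-1}$ and $v=u_{j+1}$. These two examples have the same label, opposite to that of $z$. We make two observations.

First, $z$ is the only example of $Z-\{u,v\}$ adjacent to exactly one of $u$ and $v$. The example $z$ is adjacent to $u$ exactly when $z$ is positive, and to $v$ exactly when $v$ is positive. An earlier member of the chain is adjacent to both or neither, according to their common label. Every other example is adjacent to both or neither, according to its own label.

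Second, $S$ determines the pair $\{u,v\}$. Start from $Z-z$, which is determined by $S$, and delete the free example as long as it is unique. By (ii) this deletes $u_1,\ldots,u_{j-2}$. At that point both $u$ and $v$ are free. A third free example would also be free in $Z-\{u_1,\ldots,u_j\}$. This is impossible by (ii), since $v,u_{j+2}$ is a chain of that set.

Let $R(S)$ be the set of examples other than $u,v$ whose instance is below $N$ and is adjacent to exactly one of $u,v$. Here $N$, $u$ and $v$ are computed from $S$ as above, and $R(S)$ is empty if the deletion procedure does not end with exactly two free examples. We have shown that, in the remaining case, $z\in R(S)$ and $R(S)$ contains no example of $S$.

A nonempty $R(S)$ is specified by at most three of the $m$ draws. By a union bound over triples,

$$\Pr\big[D(R(S))>s\text{ and }R(S)\cap S=\emptyset\big]\le m^3e^{-s(m-3)}.$$

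So the remaining case has probability at most

$$\int_0^\infty\min\big(1,\ m^3e^{-s(m-3)}\big)\,ds=\frac{3\ln m+1}{m-3}.$$

Adding $4/(m+1)$ proves theorem 3.

Theorem 4 follows from the next lemma.

**Lemma 9** *Let $G$ be universal. For every prior on binary concepts and every $n$ there is a valid $Z$ of size $n$ with $e_{V_P}(Z)=n$.*

**Proof:** There is a finite graph in which, for every labeled set $T$ of fewer than $n$ vertices, some other vertex is adjacent to exactly the positive vertices of $T$. A large random graph has this property by a union bound. Embed such a graph in $G$. It contains valid sets of size $n$, since one can add free examples one at a time. Among them choose $Z$ to minimize $P(Z)$.

Let $z\in Z$ and $T=Z-z$. Some vertex $x$ of the finite graph makes both $T+(x,0)$ and $T+(x,1)$ valid. One of these sets has probability at most $P(T)/2$. By minimality $P(Z)\le P(T)/2$, so the label of $z$ does not win the vote given $T$. □

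Let $\lambda_n=n(1-1/n)^m$ and choose the least $n$ with $\lambda_n\ge1/4$. For large $m$,

$$\frac m{\ln(4m)}\le n\le\Big\lceil\frac{2m}{\ln m}\Big\rceil.$$

In this range

$$\frac{\lambda_n}{\lambda_{n-1}}=\frac n{n-1}\Big(1+\frac1{n(n-2)}\Big)^m\to1,$$

so $\lambda_n\to1/4$.

Let $D$ be uniform on the set $Z$ of lemma 9, and let $I$ be the number of examples of $Z$ missing from the sample. Then $E\,I=\lambda_n$ and $E\,I(I-1)\le\lambda_n^2$. Hence

$$\Pr[I=1]\ge E\,I-E\,I(I-1)\ge\frac3{16}-o(1).$$

When $I=1$, the vote errs on the missing example, which has probability $1/n$. The expected error is therefore at least $(3/32-o(1))(\ln m)/m$. This proves theorem 4.

## 7 Conclusion

When each method may choose its prior, model averaging has guarantees that stochastic model selection cannot match. With one extra label, the Bayes vote of a fixed prior attains the leave-one-out count of any learning rule, up to a factor of two and one additional error. On the core-periphery problem averaging learns with or without that label, while sampling from any loss-based posterior fails.

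The priors constructed here are existence results. Their votes are won by very small margins, and we make no claim about computational efficiency or label noise. It remains open whether every problem of finite VC dimension can be learned, at some rate, by averaging over binary concepts alone.
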